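# A SHARP 3/2 LAW FOR SCALAR SLIDING MODE DYNAMICS WITH MODE-DEPENDENT TIME-VARYING DELAYS AND UNKNOWN TRANSITION RATES

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much any stability test can gain from the number of modes and from a bound on the delay derivatives, for the sliding mode dynamics $\dot z(t)=-z(t-\tau_{r_t}(t))$. Here $r_t$ is a Markov chain with $N$ modes and constant but unknown rates, and $0\le\tau_i\le h$, $\dot\tau_i\le\mu$ with $0\le\mu<1$. The delay margin of this equation is $\pi/2$ for one constant delay and $3/2$ for an unrestricted delay. We prove that the mean-square margin in the Markovian case is
$$\tfrac32+\Theta\big((1-\mu)\min\{1-\mu,\,1/N\}\big),$$
with absolute implied constants. The upper bound comes from explicit unstable systems. The lower bound holds for every generator, without reversibility or any bound on the rates. Under arbitrary switching among $N$ such delays the margin is instead $3/2+\Theta((1-\mu)^2/N^2)$. Thus a test that ignores $N$ cannot pass $3/2$, even for constant delays, and rate-independent Lyapunov–Krasovskii functionals recover only an $O(1/N)$ fraction of the possible improvement over $3/2$.

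## I. INTRODUCTION

The transition rates of a Markovian jump system are seldom known exactly. This has led to stability tests that remain valid when some or all of the rates are missing [2, 3]. Zohrabi, Zakeri, Abolmasoumi and Momeni [1] brought this approach to sliding mode control with mode-dependent time-varying delays. Their linear matrix inequalities (LMIs) use the range of the delays and bounds on their derivatives in order to reduce conservatism, and they allow every rate to be unknown. The conditions are only sufficient, so it is natural to ask how much this information could yield in the best possible test.

Other work on Markov-switched delays includes LMI criteria for given rates [4], an effective equation for fast switching [5], and a recent converse Lyapunov–Krasovskii theorem for a given chain [6]. These results do not give the worst case over all generators.

The deterministic theory offers a benchmark on which that worst case can be studied. The equation $\dot z(t)=-z(t-\tau)$ is stable for constant delays below $\pi/2$. For unrestricted time-varying delays the sharp threshold is $3/2$, by the work of Myshkis, Lillo and Yorke [7, 8, 9]; see [10] for measurable data. Krisztin [11] showed that $\pi/2$ persists for averages of constant delays. To our knowledge, the position of the margin between these two constants has not been determined for $N$ Markov-switched delays.

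We determine it up to absolute constant factors, jointly in $N$ and in the one-sided derivative bound $\mu\in[0,1)$. For this scalar equation, with delays in $[0,h]$, the results are as follows.

| Stability is required for | Margin minus $3/2$ | Result |
|---|---|---|
| all generators, any number of modes | $0$ | Remark 2 |
| all switching signals on $N$ modes | $\Theta((1-\mu)^2/N^2)$ | Theorem 1 |
| all generators on $N$ modes | $\Theta((1-\mu)\min\{1-\mu,1/N\})$ | Theorems 2 and 3 |

The last line has a transition at $N\approx1/(1-\mu)$. Below it, random switching does not change the order of the excess over $3/2$. Above it, switching and delay variation reinforce each other and the excess has order $(1-\mu)/N$.

Several ingredients are classical. The extremal sawtooth delay and the half-wave estimate come from [7, 9]. Lemma 1(b) is a quantitative counterpart of Lillo's description of the critical solutions [8]. The principle that an $N$-state chain is an imprecise clock, with the one-way ring as the best case, goes back to [12, 13]; see [14] for a recent development. Lemma 3 borrows the quadratic variation argument of Aldous and Shepp [13]. Estimating a multiplicative functional in $L^2$ of the invariant law is also standard [15]. The main new step shows that slow decay forces the future of the delay to be predictable from its past, and converts this into a Dirichlet form estimate that no $N$-state chain can satisfy.

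Section II defines the margins and proves three lemmas. Section III contains the theorems. Section IV applies them to a sliding surface, and Section V concludes.

## II. PROBLEM STATEMENT AND PRELIMINARIES

Let $r_t$ be a time-homogeneous Markov chain on $\{0,\dots,N-1\}$, with generator $\Lambda=(\lambda_{ij})$ and filtration $\mathcal F_t$. Consider
$$\dot z(t)=-z\big(t-\tau_{r_t}(t)\big),\qquad t\ge0,\tag{1}$$
with a continuous initial history on $[-h,0]$. The deterministic functions $\tau_i$ are *admissible* if
$$0\le\tau_i(t)\le h,\qquad \tau_i(t')-\tau_i(t)\le\mu(t'-t)\quad\text{for }t'>t.\tag{2}$$
For differentiable delays this is the assumption of [1] with $h_1=0$, $h_2=h$ and $\mu_i=\mu$.

**Definition 1.** System (1) is *stochastically stable* if $\mathsf E\int_0^\infty z(t)^2dt<\infty$ for every initial history and mode.

**Definition 2.** The margin $H(N,\mu)$ is the supremum of those $h$ for which (1) is stochastically stable for all generators and all admissible delays. The margin $H_{\rm sw}(N,\mu)$ is defined in the same way with all deterministic piecewise constant signals $r_t$ in place of Markov chains.

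We assume $0\le\mu<1$ and put
$$\varepsilon=1-\mu,\qquad \omega=\varepsilon\min\{\varepsilon,1/N\}.$$
Unless stated otherwise, $h=3/2+\gamma$ with $0\le\gamma\le0.01$. The letters $c,C$ and the symbol $O(\cdot)$ involve only positive absolute constants. Unnumbered constants may change from line to line.

A *delay path* is a measurable function $\tau$ with values in $[0,h]$. Writing $Z(t)=t-\tau(t)$, each realization of (1) has the form
$$\dot z(t)=-z(Z(t)).\tag{3}$$
Let $M(t)=\max_{[t-5,t]}|z|$. The first lemma says that a solution which barely decays must be driven by a nearly sawtooth delay.

**Lemma 1.** *Let $z$ solve (3) on $[-5,\infty)$.*

*(a) For every integer $k\ge0$, $|z|\le(1+\gamma)^kM(0)$ on $[-5,k]$.*

*(b) There is an absolute $\delta_0>0$ with the following property. Suppose that $\gamma<\delta\le\delta_0$, that $|z|\le1$ on $[-5,35]$, and that $M(30)\ge1-\delta$. Then there are $p_0<\dots<p_m$, with $p_0\le9$ and $p_m\ge14$, such that for $k<m$*
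$$\Big|p_{k+1}-p_k-\tfrac52\Big|+\int_{p_k}^{p_{k+1}}\Big|\tau(t)-\min\{t-p_k,\tfrac32\}\Big|\,dt\le C\delta^{1/4},\tag{4}$$
$$\int_{p_k+1.1}^{p_k+1.4}(Z(t)-p_k)^2dt\le C\delta.\tag{5}$$

**Proof.** *Step 1: one half-wave.* Suppose that $z(t_0)=0$, that $z\ge0$ on $[t_0,t_0+y]$ with $y\le h$, and that $|z|\le1$ on $[t_0-2h,t_0]$. Then $z$ is 1-Lipschitz on $[t_0-h,t_0]$. Hence, for $0\le u\le y$,
$$\dot z(t_0+u)\le\min\{1,(\tau(t_0+u)-u)_+\}\le\min\{1,h-u\}.\tag{6}$$
Thus $z(t_0+u)\le\Phi(u):=\int_0^u\min\{1,h-x\}dx$. Note that $\Phi(u)\le u$ and $\Phi(h)=1+\gamma$.

To prove (a), let $m_k=\max_{[-5,k]}|z|$ and suppose $m_{k+1}>m_k$. Let $t_1\in(k,k+1]$ be the first point where $|z|=m_{k+1}$, say with $z(t_1)>0$. There is a zero in $[t_1-h,t_1]$, since otherwise $z$ would be decreasing just before $t_1$. Let $t_0$ be the last one. If $t_0>k$, then $z(t_1)\le\Phi(t_1-t_0)m_{k+1}<m_{k+1}$, which is impossible. So $t_0\le k$ and $m_{k+1}\le(1+\gamma)m_k$.

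*Step 2: large half-waves.* Assume the hypotheses of (b). Call a zero $t_0$ a *$\delta$-zero* if, for some $y\le h$, there is no zero in $(t_0,t_0+y]$ and $|z(t_0+y)|\ge1-\delta$.

Let $t_1\in[5,30]$ satisfy $|z(t_1)|\ge1-\delta$, say with $z(t_1)>0$. Suppose $z$ were positive on $[t_1-3h,t_1]$. It would then be nonincreasing on $[t_1-2h,t_1]$, so $\dot z\le-(1-\delta)$ on $[t_1-h,t_1]$. This gives the contradiction $z(t_1-h)>1$. Hence the last zero $t_0$ before $t_1$ satisfies $t_0\ge t_1-3h$. It is a $\delta$-zero, because $z$ is nonincreasing between $t_0+h$ and the next zero.

Now let $t_0$ be a $\delta$-zero followed by positive values, and put
$$e(u)=\min\{1,h-u\}-\dot z(t_0+u)\ge0,\qquad 0\le u\le y.$$
Since $1-\delta\le\Phi(y)-\int_0^ye$ and $\Phi(h)\le1+\delta$, we get
$$\int_0^ye(u)\,du\le2\delta,\qquad h-y\le2\sqrt\delta.\tag{7}$$
Therefore $z(t_0+u)\ge\Phi(u)-2\delta$ for $u\le y$. The Lipschitz bound gives $z(t_0+u)\ge1/2$ for $y\le u\le h+1/4$. It follows that $\dot z(t_0+h+u)\le-u+2\delta$ for $0\le u\le1/4$. Combining this with $z(t_0+u)\le\Phi(u)$ for $u\le h$, and with monotonicity after $t_0+h$, we obtain
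$$|z(t)|\le1+2\delta-\tfrac12\min\{(t-t_0-h)^2,\tfrac1{16}\}\tag{8}$$
from $t_0$ up to the next zero. That zero lies beyond $t_0+h$.

*Step 3: the preceding half-wave.* By (7), some $u\le1/2$ has $e(u)\le4\delta$. The point $t^*=Z(t_0+u)$ then satisfies $z(t^*)\le-1+4\delta$ and $t_0-h\le t^*\le t_0-1+4\delta$. By Step 2, the last zero $t_-$ before $t^*$ is a $4\delta$-zero. Put $p=t_-+h$.

Similarly, some $u\in[h-1,h-1+\sqrt\delta]$ has $e(u)\le2\sqrt\delta$. The point $s=Z(t_0+u)$ satisfies $z(s)\le-1+3\sqrt\delta$ and $t_0-1\le s\le t_0-1+3\sqrt\delta$. In particular,
$$\int_s^{t_0}(1-\dot z)\,dt\le3\sqrt\delta.\tag{9}$$
Since $|t^*-s|\le0.6$, the Lipschitz bound shows that $z<0$ on $(t_-,t_0-3\sqrt\delta)$. Moreover $-z\le3\sqrt\delta$ on $[t_0-3\sqrt\delta,t_0+h]$. Applying (8) at $t_-$ gives
$$-z(t)\le1+8\delta-\tfrac12\min\{(t-p)^2,\tfrac1{16}\},\qquad t_-\le t\le t_0+h.$$
Evaluating at $s$ yields $p=t_0-1+O(\delta^{1/4})$. Evaluating at $Z(t)$ yields
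$$(Z(t)-p)^2\le C(1-\dot z(t)+8\delta),\qquad p\le t\le t_0+h.\tag{10}$$

Integrate (10) over $[t_0,t_0+1/2]$, which contains $[p+1.1,p+1.4]$, and use (7). This proves (5) for $p$.

By (7), (9) and (10), the integral of $|\tau(t)-(t-p)|=|Z(t)-p|$ over $[p,t_0+1/2]$ is $O(\delta^{1/4})$. For $h-1\le u\le h-2\sqrt\delta$, inequality (6) gives
$$e(u)\ge\min\{h-\tau(t_0+u),\,h-u\}\ge\sqrt\delta\,(h-\tau(t_0+u)).$$
So the integral of $h-\tau$ over $[t_0+1/2,t_0+h]$ is $O(\sqrt\delta)$. This proves (4) for the pair $p$, $t_0+h$.

Finally, start from a point of $[25,30]$ where $|z|\ge1-\delta$, and repeat Step 3 until $p\le9$. At most ten repetitions are needed, and each multiplies $\delta$ by four. ∎

The second lemma is a converse. It uses a sawtooth that is reset a time $\eta$ after the peak of the solution. This costs only $O(\eta^3)$, and it keeps $Z(t)$ away from the corner that the reset creates in $z$. Timing errors then enter only through their squares.

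**Lemma 2.** *There are absolute constants $\eta_0\in(0,0.01]$ and $C_0$ with the following property. Let $0<\eta\le\eta_0$ and $P=1+h+\eta$. Suppose that $0=s_0<\dots<s_n$ and $\xi_0,\dots,\xi_{n-1}\in[0,\eta/4]$ satisfy, for $k<n$,*
$$|s_{k+1}-s_k-P|\le\xi_k,\tag{11}$$
$$\min\{u+\eta-\xi_k,h\}\le\tau(s_k+u)\le\min\{u+\eta+\xi_k,h\}\quad\text{for }\eta^3\le u<s_{k+1}-s_k.\tag{12}$$
*Then the solution of (3) with history $z\equiv1$ satisfies*
$$|z(t)|\ge\tfrac12\exp\Big(\frac{n\gamma}2-C_0\sum_{k<n}(\xi_k^2+\eta^3)\Big),\qquad s_n-\eta\le t\le s_n.$$

**Proof.** We construct $A_k>0$ and $q_k$ such that $y(t)=(-1)^kz(s_k+t)/A_k$ satisfies
$$|y|\le2\ \text{on }[-h,0],\qquad |y(t)-1|\le(t-q_k)^2\ \text{on }[-2\eta,0],\qquad \zeta_k:=|q_k+\eta|\le\eta/2.\tag{13}$$
For $k=0$ take $A_0=1$ and $q_0=-\eta$. Assume (13) for $k$, and shift time so that $s_k=0$. There are three ranges of $t$ in $[0,h]$.

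- On $[0,\eta^3]$ we have $|\dot y|\le3$.
- On $[\eta^3,h-2\eta]$, (12) gives $|Z+\eta|\le\xi_k$. Hence $|\dot y+1|\le(\xi_k+\zeta_k)^2\le\eta^2$.
- On $[h-2\eta,h]$, (12) gives $-2\eta\le Z\le0$. Hence $|\dot y+1|\le4\eta^2$.

Put $R=\xi_k^2+\zeta_k^2+\eta^3\le\eta^2$. Then $y(t)=y(0)-t+O(R)$ on $[0,h]$, with $y(0)=1+O(\eta^2)$. So $y$ has a zero $t_0=y(0)+O(R)$. By (11), the point $q=t_0+h$ satisfies
$$|q-s_{k+1}+\eta|\le\xi_k+O(\eta^2)\le\eta/2.\tag{14}$$

On $[h,s_{k+1})$ we have $\tau=h$, so $\dot y(t)=-y(t-h)$ with $t-h\in[0,h]$. Consequently
$$y(q)=y(h)-\int_0^{t_0}y=-\big(h-\tfrac12\big)-\tfrac12(1-y(0))^2+O(R)=-(1+\gamma)+O(R).$$
The same formulas give $|y|\le3/2$ on $[0,s_{k+1}]$. On $[s_{k+1}-2\eta,s_{k+1})$ they give
$$|\dot y(t)|=|y(t-h)-y(t_0)|\le(1+\eta^2)|t-q|.$$
Thus (13) holds for $k+1$, with $A_{k+1}=|y(q)|A_k$ and $q_{k+1}=q-s_{k+1}$.

We have $\log(A_{k+1}/A_k)\ge\gamma/2-CR$. By (14), $\zeta_{k+1}^2\le2\xi_k^2+C\eta^4$. Summing over $k$ and using (13) for $k=n$ proves the lemma. ∎

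For an irreducible generator with invariant law $\pi$, let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. The Dirichlet form is
$$\mathcal E(\psi)=-\langle\psi,\Lambda\psi\rangle=\tfrac12\sum_{i\ne j}\pi_i\lambda_{ij}(\psi(j)-\psi(i))^2.$$
The third lemma says that a function of small energy cannot be concentrated where a bounded function has positive drift.

**Lemma 3.** *Let $\Lambda$ be irreducible on $N$ states. Let $\psi,b\ge0$ and $0\le f\le2$ be functions of the state with $\Lambda f\ge\varepsilon-b$. Then*
$$\|\psi\|^2\le\frac{128N}{\varepsilon}\,\mathcal E(\psi)+\frac8{\varepsilon^2}\|b\psi\|^2.$$

**Proof.** Run the stationary chain up to time $S=8/\varepsilon$, and put $\Psi=\psi(r_0)$. Let $T$ be the minimum of $S$ and the first time at which $\psi(r_t)<\Psi/2$.

After its loops are erased, the path from $r_0$ to $r_T$ has fewer than $N$ jumps. By the Cauchy–Schwarz inequality, $(\psi(r_T)-\Psi)^2$ is at most $N$ times the sum of the squared jumps of $\psi(r_t)$ on $[0,S]$. That sum has mean $2S\mathcal E(\psi)$. Hence
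$$\mathsf E[\Psi^2;\,T<S]\le8NS\,\mathcal E(\psi).$$

Next, $\varepsilon-b\ge\varepsilon/2-b^2/(2\varepsilon)$, and $\Psi^2\le4\psi(r_t)^2$ for $t<T$. Dynkin's formula gives
$$2\|\psi\|^2\ge\mathsf E\Big[\Psi^2\int_0^T\Lambda f(r_t)dt\Big]\ge\frac{\varepsilon S}2\big(\|\psi\|^2-8NS\,\mathcal E(\psi)\big)-\frac{2S}\varepsilon\|b\psi\|^2.$$
Substituting $S=8/\varepsilon$ proves the claim. ∎

## III. MAIN RESULTS

We first treat arbitrary switching. Theorem 2 then constructs unstable Markovian systems, and Theorem 3 shows that the construction has the optimal order.

**Theorem 1.** *For all $N\ge1$ and $0\le\mu<1$,*
$$c\,\frac{\varepsilon^2}{N^2}\le H_{\rm sw}(N,\mu)-\frac32\le C\,\frac{\varepsilon^2}{N^2}.$$
*The unstable examples have smooth periodic delays, which are constant if $\mu=0$.*

**Proof.** *Lower bound.* Each function $t-\tau_i(t)$ increases at rate at least $\varepsilon$. So for every $p$ and every switching signal, the set where $|Z-p|\le\varepsilon/(20N)$ has measure at most $0.1$. The integral in (5) is therefore at least $0.2\,(\varepsilon/20N)^2$.

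Take $\delta=c\varepsilon^2/N^2$ with $c$ so small that (5) is impossible. For $\gamma<\delta$, Lemma 1 gives
$$M(t+30)\le(1+\gamma)^{35}(1-\delta)M(t),\qquad t\ge5.$$
All solutions decay exponentially if $\gamma\le\delta/70$.

*Upper bound.* The constant delay $\pi/2$ admits the solution $\cos t$, so the margin is at most $\pi/2$. We may therefore assume that $\varepsilon/N$ is smaller than any fixed constant. Put
$$\eta=(\varepsilon/N)^{2/3},\qquad \gamma=36C_0\eta^3,\qquad P=1+h+\eta.$$
With $u=t\bmod P$, consider the functions
$$\min\{\mu u+\varepsilon Pi/N+\eta,\ h\},\qquad i=0,\dots,N-1.$$
They satisfy (2), since all their jumps are downward. Let $\tau_i$ be their convolutions with a smooth probability density supported in $[0,\eta^3]$, and let $r_t=\lfloor Nu/P\rfloor$.

Then (11) and (12) hold with $s_k=kP$ and $\xi_k=\varepsilon P/N+\eta^3\le4\eta^{3/2}\le\eta/4$. Since $\xi_k^2+\eta^3\le17\eta^3$, Lemma 2 gives an exponentially growing solution. ∎

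**Theorem 2.** *For all $N\ge1$ and $0\le\mu<1$,*
$$H(N,\mu)\le\tfrac32+C\omega.$$
*The unstable examples have smooth periodic delays, which are constant if $\mu=0$. For $N\ge2$ the chain can be taken to be a one-way ring with equal rates.*

**Proof.** If $\varepsilon N\le1$, give every mode the delay constructed in Theorem 1 for $N=1$. It remains to treat $\varepsilon N>1$, where $\omega=\varepsilon/N$ and $N\ge2$. As before, we may assume that $\omega$ is small.

Put $\eta=\omega^{1/3}$, $\gamma=C_1\omega$ and $P=1+h+\eta$, with $C_1$ to be chosen. Let $\sigma$ be the convolution of
$$x\mapsto\min\{(x\bmod P)+\eta,\ h\}$$
with a smooth probability density supported in $[0,\mu\eta^3]$. If $\mu=0$, omit the convolution. Define
$$\tau_i(t)=\sigma(\mu t+iP/N),\qquad \lambda_{i,\,(i+1)\bmod N}=\nu:=\varepsilon N/P,\tag{15}$$
and set all other off-diagonal rates to zero. These delays are admissible.

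Start in mode $0$ with history $z\equiv1$. Let $n_t$ be the Poisson process that counts the jumps. The realized delay is $\sigma(x_t)$, where
$$x_t=\mu t+(P/N)n_t,$$
and $x_t-t$ is a martingale. Put
$$s_k=\inf\{t:x_t\ge kP\},\qquad \xi_k=\eta^3+\sup_{s_k\le t\le s_{k+1}}|x_t-kP-(t-s_k)|.$$
Then (11) holds. So does (12), because $\mu\eta^3\le x_t-kP<P$ for $s_k+\eta^3\le t<s_{k+1}$.

To estimate $\xi_k$, let
$$U_k=\eta^3+P/N+\sup_{0\le u\le3}|x_{s_k+u}-x_{s_k}-u|.$$
If $U_k\le\eta/4$, then $s_{k+1}\le s_k+3$ and $\xi_k\le U_k$. A Poisson variable of mean $m=3\nu\ge1$ has sixth central moment $m+25m^2+15m^3\le41m^3$. Also $1/N\le\sqrt\omega$. The strong Markov property and Doob's inequality therefore give
$$\mathsf E[U_k^6\mid\mathcal F_{s_k}]\le C\omega^3.$$
Hence $\mathsf E[U_k^2\mid\mathcal F_{s_k}]\le C\omega$ and $\mathsf P(U_k>\eta/4\mid\mathcal F_{s_k})\le C\omega$. It follows that
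$$\mathsf E\big[\mathbf 1_{\{\xi_k\le\eta/4\}}e^{-2C_0\xi_k^2}\mid\mathcal F_{s_k}\big]\ge1-C_2\omega,$$
where $C_2$ does not depend on $C_1$.

Each $\xi_k$ is $\mathcal F_{s_{k+1}}$-measurable. Lemma 2 and successive conditioning yield, for every $n$,
$$\mathsf E\int_0^\infty z(t)^2dt\ge\frac\eta4\,e^{n(C_1-2C_0)\omega}(1-C_2\omega)^n.$$
With $C_1=2C_0+2C_2$ and $\omega$ small, the right side tends to infinity. ∎

**Remark 1.** The sawtooth must rise with slope one. In (15) the delays supply the part $\mu$ of this slope. The chain supplies the remaining part $\varepsilon$ through jumps of size $P/N$. The resulting variance per unit time is $\varepsilon P/N$, which explains the product in $\omega$. One turn of the ring lasts about $1/\varepsilon$ half-waves of the solution.

We now show that no choice of generator and delays improves on this order.

**Theorem 3.** *There is an absolute $c>0$ with the following property. Let $N\ge1$, $0\le\mu<1$ and $h\le3/2+c\omega$. For every generator $\Lambda$ and all admissible delays, the solutions of (1) satisfy*
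$$\mathsf E\,z(t)^2\le C_{\Lambda,\mu}\,e^{-c\omega t}\max_{[-h,0]}z^2,$$
*where $C_{\Lambda,\mu}$ depends only on $\Lambda$ and $\mu$. Together with Theorem 2, this gives*
$$c\,\omega\le H(N,\mu)-\tfrac32\le C\omega.\tag{16}$$

**Proof.** Enlarging $h$ enlarges the admissible class, so we take $h=3/2+\gamma$ with $\gamma\ge0$. In Steps 1–4 we work on one block of length $30$, shifted to $[0,30]$.

*Step 1: the defect of a delay path.* Let $W=[10,13]$ and $a=0.01$. Let $\kappa(u)=(2/a)\sin^2(\pi u/a)$, a probability density on $[0,a]$. Fix two smooth functions with values in $[0,1]$:

- $\chi$ equals $1$ on $[1.22,1.28]$ and vanishes outside $[1.2,1.3]$;
- $\vartheta$ vanishes on $(-\infty,1/4]$ and equals $1$ on $[3/4,\infty)$.

For $t\in W$ define
$$G_t=\int_0^a\kappa(u)\chi(\tau(t+u))du,\qquad J_t=\vartheta(G_t),$$
$$B_t=\int_0^a\kappa'(u)Z(t+u)du,\qquad D_t=\min_p\int_{t-a}^{t+a}(Z(s)-p)^2ds.$$
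The function $J_t$ detects a fixed part of the rising edge of the sawtooth. It is continuously differentiable in $t$, because $\dot G_t=-\int_0^a\kappa'(u)\chi(\tau(t+u))du$. Both $J_t$ and $\dot J_t$ are bounded Lipschitz functionals of $\tau\in L^2[t,t+a]$, and both vanish when $G_t\le1/4$. Since $\int\kappa'=0$, we have $B_t^2\le CD_t\le C$.

Call $t\in W$ *marked* if $1.15\le\tau\le1.35$ on a subset of $[t-a,t+a]$ of measure greater than $a/10$. Define the *defect*
$$\Delta=\begin{cases}1,&\text{if }\int_WJ_t^2dt<a,\\[2pt] \min\{1,\ \sup_{t\text{ marked}}D_t\},&\text{otherwise.}\end{cases}$$
It depends only on the delay path in the block. It is measurable, since the supremum can be taken over rational $t$. By definition,
$$\int_WJ_t^2dt\ge a(1-\Delta).\tag{17}$$

We claim that the hypotheses of Lemma 1(b) imply $\Delta\le C\delta$. We may assume $\delta$ is small. By (4), some interval $[p_k+1.23,p_k+1.26]$ lies in $W$, and $J=1$ on it. So the second case of the definition applies. By (4) again, every marked $t$ is within distance $a$ of some interval $[p_k+1.14,p_k+1.36]$. Then (5) gives $D_t\le C\delta$, proving the claim. For $\delta>\delta_0$ the bound $\Delta\le C\delta$ is trivial.

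Normalize a nonzero solution by $(1+\gamma)^{35}M(0)$, as Lemma 1(a) permits. Apply the claim with $\delta$ decreasing to $\gamma+1-M(30)$, where $M(30)$ is the normalized value. After undoing the normalization, we obtain an absolute $c_0\in(0,1/2]$ such that
$$M(30)^2\le(1+\gamma)^{72}(1-c_0\Delta)M(0)^2.\tag{18}$$

*Step 2: a small defect makes the future predictable.* Let two delay paths $\tau,\tilde\tau$ agree on $[0,t]$, where $t\in W$. A tilde marks quantities of the second path. We claim that
$$(J_t-\tilde J_t)^2+(\dot J_t-\dot{\tilde J}_t)^2+(J_t\tilde B_t)^2\le C(\Delta+\tilde\Delta).\tag{19}$$

The left side is bounded, so we may assume $\Delta+\tilde\Delta$ is small. It vanishes if $G_t,\tilde G_t\le1/4$.

Suppose that $G_t>1/4$. Then $\tau\in[1.2,1.3]$ on a subset of $[t,t+a]$ of measure at least $a/8$. So $t$ is marked, and $\int_{t-a}^{t+a}(Z-p)^2\le\Delta$ for some $p$. These two facts force $1.18\le t-p\le1.31$. Hence $\tau\in[1.16,1.32]$ on at least half of $[t-a,t]$.

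The paths agree on that interval, so $t$ is also marked for $\tilde\tau$. Thus $\int_{t-a}^{t+a}(\tilde Z-\tilde p)^2\le\tilde\Delta$ for some $\tilde p$. Comparison on $[t-a,t]$ gives $a(p-\tilde p)^2\le2(\Delta+\tilde\Delta)$. Consequently
$$D_t+\tilde D_t+\int_t^{t+a}(\tau-\tilde\tau)^2\le C(\Delta+\tilde\Delta).$$
This conclusion is symmetric, so it also holds if $\tilde G_t>1/4$. It implies (19).

*Step 3: a Dirichlet form estimate.* Assume for now that $\Lambda$ is irreducible, and run the stationary chain. Let $\phi\ge0$ with $\|\phi\|=1$, and put
$$X=\phi(r_{30}),\qquad v=\mathsf E[\Delta X^2]+\mathsf E\operatorname{Var}(X\mid r_0).$$
Our aim is to prove $v\ge c\omega$.

For $t\in W$ let $Y_t=XJ_t$, and define
$$\psi_t(i)=\mathsf E[Y_t\mid r_t=i],\qquad \rho_t(i)=\mathsf E[\dot Y_t\mid r_t=i],\qquad b_t(i)=\big|\mathsf E[B_t\mid r_t=i]\big|.$$
The variables $Y_t,\dot Y_t,B_t$ depend only on the chain from time $t$ onward. Conditioning them on $r_t$ is therefore the same as conditioning on $\mathcal F_t$.

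Fix $t$. Let $\tilde r$ agree with $r$ up to time $t$ and then continue conditionally independently. Then
$$\mathsf E(X-\tilde X)^2=2\,\mathsf E\operatorname{Var}(X\mid\mathcal F_t)\le2v.$$
Since $X^2\le2\tilde X^2+2(X-\tilde X)^2$ and $\tilde\Delta\le1$, we also have $\mathsf E[X^2(\Delta+\tilde\Delta)]\le7v$.

Write $Y_t-\tilde Y_t=X(J_t-\tilde J_t)+(X-\tilde X)\tilde J_t$, and likewise for the derivatives. By (19),
$$\mathsf E\operatorname{Var}(Y_t\mid\mathcal F_t)+\mathsf E\operatorname{Var}(\dot Y_t\mid\mathcal F_t)\le Cv.\tag{20}$$
Conditional independence gives $(b_t\psi_t)(r_t)=|\mathsf E[XJ_t\tilde B_t\mid\mathcal F_t]|$. So (19) also yields
$$\|b_t\psi_t\|^2\le Cv.\tag{21}$$

Next, the identity $Y_t=Y_{13}-\int_t^{13}\dot Y_u\,du$ and the Markov property give
$$\psi_t=e^{(13-t)\Lambda}\psi_{13}-\int_t^{13}e^{(u-t)\Lambda}\rho_u\,du.$$
Thus $\psi_t$ is absolutely continuous and $\dot\psi_t=-\Lambda\psi_t+\rho_t$. The function
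$$V(t)=\mathsf E\operatorname{Var}(Y_t\mid\mathcal F_t)=\mathsf EY_t^2-\|\psi_t\|^2$$
therefore satisfies, almost everywhere,
$$\dot V(t)=2\,\mathsf E\operatorname{Cov}(Y_t,\dot Y_t\mid\mathcal F_t)-2\,\mathcal E(\psi_t).$$
Integrating over $W$ and using (20), we get
$$\int_W\mathcal E(\psi_t)\,dt\le Cv.\tag{22}$$
On the other hand, (17) and (20) give
$$\int_W\|\psi_t\|^2dt\ge a\,\mathsf E[X^2(1-\Delta)]-Cv\ge a-Cv.\tag{23}$$

*Step 4: use of the derivative bound.* Let $\boldsymbol\tau=(\tau_0,\dots,\tau_{N-1})^T$ and
$$f_t=\int_0^a\kappa(u)e^{u\Lambda}\boldsymbol\tau(t+u)\,du,$$
so that $0\le f_t\le2$. By (2), each $\tau_i$ has locally bounded variation and $d\tau_i\le\mu\,du$. Integration by parts gives
$$\Lambda f_t=-\int_0^a\kappa'(u)e^{u\Lambda}\boldsymbol\tau(t+u)\,du-\int_0^a\kappa(u)e^{u\Lambda}\,d\boldsymbol\tau(t+u).$$
The $i$-th entry of the first term is $1+\mathsf E[B_t\mid r_t=i]$. The second term is at least $-\mu$, because $e^{u\Lambda}$ is a stochastic matrix. Hence $\Lambda f_t\ge\varepsilon-b_t$.

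Apply Lemma 3 to $\psi_t,b_t,f_t$ for each fixed $t$, and integrate over $W$. With (21)–(23) this gives
$$a\le C\big(1+N/\varepsilon+\varepsilon^{-2}\big)v\le Cv/\omega.$$
So $v\ge c\omega$.

Now define the nonnegative operator
$$(K\phi)(i)=\mathsf E[(1-c_0\Delta)\phi(r_{30})\mid r_0=i],$$
and put $X^*=(1-c_0\Delta)X$. Then
$$\mathsf E(X^*)^2\le1-c_0\mathsf E[\Delta X^2],\qquad \mathsf E\operatorname{Var}(X^*\mid r_0)\ge\tfrac12\mathsf E\operatorname{Var}(X\mid r_0)-c_0^2\,\mathsf E[\Delta X^2].$$
Subtracting, we find $\|K\phi\|^2\le1-c_0v/2$. The norm of a nonnegative matrix is attained on a nonnegative vector. Hence $\|K\|\le e^{-c_1\omega}$ for an absolute $c_1>0$.

*Step 5: iteration.* Let $\Delta_k$ and $K_k$ belong to the block $[5+30k,35+30k]$. Time shifts preserve admissibility, so every $K_k$ satisfies the same bound. From initial mode $i$,
$$\mathsf E\prod_{k<n}(1-c_0\Delta_k)=(e^{5\Lambda}K_0\cdots K_{n-1}\mathbf 1)(i)\le\pi_i^{-1/2}e^{-c_1\omega n}.\tag{24}$$

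For a general $\Lambda$, add independent resampling of the mode from the uniform law at rate $\alpha=c_1\omega/60$. The modified chain is irreducible. With probability $e^{-\alpha t}$ no resampling occurs before time $t$, and conditionally on this event the path has its original law. Thus the expectation in (24) for the original chain is at most $C_{\Lambda,\mu}e^{-c_1\omega n/2}$.

By (18),
$$\mathsf E\,M(5+30n)^2\le C_{\Lambda,\mu}\,e^{(72\gamma-c_1\omega/2)n}\max_{[-h,0]}z^2.$$
Take $\gamma\le c_1\omega/288$. Gronwall's inequality controls the interval $[0,5]$, and Lemma 1(a) controls the interior of each block. This proves the theorem. ∎

**Remark 2.** For every $\mu\in[0,1)$, (16) gives $\inf_NH(N,\mu)=3/2$. So a valid test for completely unknown rates whose verdict does not depend on $N$ cannot certify any $h>3/2$ for (1). This holds even if all delays are constant.

The LMIs of [1, Theorem 1] are independent of $N$ in this sense when all rates are unknown and the modes share the same data. Indeed, in the notation of [1], one can copy the matrices of one mode to all the others and take $V_i=X_i$ and $\hat W_{ri}=2X_i-\hat Q_{ri}$. Sharper integral inequalities alone therefore cannot take such conditions beyond the classical constant.

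**Remark 3.** Suppose that nonnegative functionals $V_i$ do not depend on the rates, and that for some $\beta>0$ they satisfy
$$\dot V_i+\sum_{j\ne i}\lambda_{ij}(V_j-V_i)\le-\beta z(t)^2$$
for every generator. Letting one rate tend to infinity gives $V_j\le V_i$ for all $i,j$. The functionals therefore coincide, and they prove stability under arbitrary switching.

Any test built on such functionals is thus limited to $H_{\rm sw}(N,\mu)$, even if it uses $N$. By Theorems 1 and 3, the fraction of $H(N,\mu)-3/2$ that it can recover is at most
$$C\max\{\varepsilon/N,\ 1/N^2\}.$$

## IV. ILLUSTRATIVE EXAMPLE

Consider the plant
$$\dot z_1(t)=z_2(t-\tau_{r_t}(t)),\qquad \dot z_2(t)=u(t)+w(t),\qquad |w|\le\bar w,$$
with admissible delays and any $h>0$. It is in the regular form used in [1]. Choose the surface $s=kz_1+z_2$ with $k>0$, and the control
$$u=-kz_2(t-\tau_{r_t}(t))-(\bar w+1)\operatorname{sign}s.$$
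Then $s\dot s\le-|s|$. The surface is common to all modes, so it is reached in finite time and never left. After a further time $h$, the motion obeys
$$\dot z_1(t)=-kz_1(t-\tau_{r_t}(t)).$$

Rescaling time by $k$ gives (1), with delay bound $kh$ and the same $\mu$. Hence the sliding mode dynamics is stochastically stable for all rates and all admissible delays if $k<H(N,\mu)/h$. It is unstable for some of them if $k>H(N,\mu)/h$.

**Case I (constant delays).** The examples in Theorem 2 have constant delays when $\mu=0$. The critical slope is therefore $(3/2+\Theta(1/N))/h$. For any $k$ with $3/2<kh<\pi/2$, every frozen mode is stable, yet a ring with $O(1/(kh-3/2))$ modes destabilizes the sliding motion. No chain does so with a smaller order of modes.

**Case II (time-varying delays).** Put $g=kh-3/2>0$. If $g\ge C(1-\mu)^2$, one mode already suffices for instability. If $g\le c(1-\mu)^2$, then (16) shows that the least number of modes that can cause instability has order $(1-\mu)/g$. By Theorem 1, an arbitrary switching signal needs only order $(1-\mu)/\sqrt g$ modes.

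## V. CONCLUSION

For the scalar dynamics (1), with $N$ modes, unknown constant rates, delays in $[0,h]$ and one-sided derivative bound $\mu\in[0,1)$, the mean-square delay margin exceeds $3/2$ by an amount of order $(1-\mu)\min\{1-\mu,1/N\}$. Under arbitrary switching the order is $(1-\mu)^2/N^2$. On this benchmark, the first law limits every possible improvement of criteria such as those of [1] when all rates are unknown. The second limits every improvement that keeps the functional independent of the rates. We have not computed the best constants in either law, and we have not treated general mode-dependent system matrices.
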